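# On the Distortion Value of Repeated Elections with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a voter takes part in a two-candidate election with probability equal to the $\beta$-th power of the relative difference between her distances to the candidates. Ghodsi, Latifian and Seddighin showed that for $\beta=1$, which is Kirchgässner's model, this lowers the distortion of the expected winner from $3$ to about $1.522$. However, abstention also makes majority rule cyclic, even on a line. We ask how bad the outcome can become when elections are repeated, with each expected winner facing a new challenger.

For $\beta>0$, we prove that the distortion on the line is bounded, over all electorates and all numbers of elections, if and only if $\beta\le1$. In that range it is at most $23$. If $\beta=1$ and the successive winners all move in one direction, the worst case lies between $\sqrt3$ and $2$. In the Euclidean plane it is unbounded for every $\beta>0$.

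## 1 Introduction

In spatial models of voting, voters and candidates are points of a metric space, and the social cost of a candidate is its total distance from the voters. The distortion of an outcome compares its social cost with that of the best candidate [2, 16]. Majority rule between two candidates has worst-case distortion $3$ when everybody votes [2]. Ghodsi, Latifian and Seddighin [8] showed that the expected winner does much better, about $1.522$, when a voter at distances $d$ and $d'$ from the candidates votes only with probability $|d-d'|/(d+d')$.

Few decisions are voted on only once. Incumbents meet new challengers, and adopted proposals are amended. Under full participation on a line, repetition is harmless. With an odd number of voters the majority relation is transitive [3], so the last winner would beat every earlier one and the bound of $3$ still applies.

With abstention this argument fails. Place $50$ voters at $-1$, $10$ voters at $1$, and $21$ voters at $2$. The expected numbers of votes are as follows.

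| Incumbent | Challenger | Votes for incumbent | Votes for challenger |
|:-:|:-:|:-:|:-:|
| $0$ | $1$ | $16\frac23$ | $17$ |
| $1$ | $2$ | $20$ | $21$ |
| $2$ | $0$ | $21$ | $25$ |

The challenger wins each time, so there is a cycle. Moreover, the first two elections raise the social cost from $102$ to $160$. This is a factor of more than $1.56$, which no single election can produce. The example suggests our question:

> When voters abstain, can the losses of successive elections accumulate without bound?

### 1.1 Abstention

Spatial theory distinguishes two reasons to abstain. An *indifferent* voter finds the candidates too similar, and an *alienated* voter finds both too distant. Kirchgässner's formula [13] captures both through relative distances. The model of [8] raises this formula to a power $\beta$, so that a larger $\beta$ means lower turnout.

Under either motive, the set of people who vote depends on the pair of candidates. Whoever chooses the challengers therefore also chooses a new electorate in every round. In the example, a short step mobilizes the few voters near it, while most of the distant majority stays at home. It is thus conceivable that small groups, taking turns, could carry the outcome arbitrarily far.

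### 1.2 Our Work

As in the first part of [8], we decide each election by the expected numbers of votes. We obtain three results.

- **A constant bound on the line.** For $0<\beta\le1$, any sequence of elections increases the social cost by at most $22$ times the cost of the best point of the line (Theorem 3.1). So the distortion is at most $23$, however many elections are held. The proof gives a substitute for the median voter theorem: an interval of low-cost positions, each of which defeats every position outside it.
- **Close bounds for movement in one direction.** For $\beta=1$, if the winners all move the same way along the line, the worst-case distortion is between $\sqrt3$ and $2$ (Theorem 4.1). Splitting a shift into many votes thus helps an agenda setter, but less than a single vote under full participation can.
- **Both assumptions are needed.** The distortion is unbounded on the line for every $\beta>1$, and in the plane for every $\beta>0$ (Theorems 5.1 and 5.2). Kirchgässner's exponent is exactly the threshold.

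The main tool is a connection with harmonic analysis. For $\beta=1$, the vote margin on the line is a truncated Hilbert transform of the electorate. We use this to show that the territory which can be crossed by short steps has bounded total length. We do not claim that the constant $23$ is tight.

### 1.3 Related Work

The closest work is [8], which determines the worst-case distortion $D^*_\beta$ of the expected winner of one election. Applying it $T$ times gives $(D_\beta^*)^T$, and we know of no earlier bound in this model that is independent of $T$.

Abramowitz, Anshelevich and Zhu [1] study rules that use preference strengths. Goyal and Sarmasarkar [9] study voters who err with a probability depending on their distance ratio. Both obtain constant distortion for many candidates through rules whose winner is within two pairwise victories of the optimum. Kempe [11] analyzes longer chains of victories under full participation in general metrics, where the bounds grow with the length of the chain. Fujii, Oh and Sakaue [7] study metric distortion for candidates who arrive online and are ranked by the voters.

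The effect of abstention on majority equilibrium is an old subject; see Hinich, Ledyard and Ordeshook [10] and, recently, [17, 18]. These papers concern equilibrium platforms. For sequences of votes under full participation, McKelvey [15] showed that in two or more dimensions an agenda setter can typically reach any point. Feld, Grofman and Miller [6] studied how quickly this can happen. Our Theorem 5.2 is a simple analogue of McKelvey's phenomenon.

Our proofs borrow two classical ideas. Lemma 3.5 is a variant of the weak-type inequality for the maximal Hilbert transform [5], and treating such inequalities through rational functions goes back to Boole [4] and Loomis [14]. The electorate in Section 4.2 comes from the correspondence between interlacing sequences and probability measures; see Kerov [12]. We prove everything that we need directly.

## 2 Preliminaries

An instance consists of the following.

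- A metric space, which is the real line except in Theorem 5.2.
- A set of $n$ voters at locations $x_1,\dots,x_n$, not all equal. We write $\mathbb E\,w(x)=\frac1n\sum_i w(x_i)$.
- A participation parameter $\beta>0$.

Candidates may stand at any points of the space.

**Definition 2.1.** The social cost of a point $c$ is $\mathbf{sc}(c)=\sum_i d(x_i,c)$. On the line, $\mathbf{opt}=\min_c\mathbf{sc}(c)$ denotes the social cost of a median of the voters.

### 2.1 Voting Behavior

For distinct candidates $a,b$, let
$$k_{a,b}(x)=\frac{d(x,a)-d(x,b)}{d(x,a)+d(x,b)},\qquad \phi(y)=\operatorname{sgn}(y)\,|y|^\beta .$$
A voter at $x$ votes for the nearer candidate with probability $|k_{a,b}(x)|^\beta$, and otherwise abstains. The expected lead of $b$ over $a$ is therefore $n\,\mathbb E\,\phi(k_{a,b}(x))$. We write $a\to b$ when this lead is nonnegative, so that $b$ can replace $a$.

On the line, we describe a pair $a<b$ by its midpoint $m$ and half-length $h$, so that $a=m-h$ and $b=m+h$. Then
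$$k_{a,b}(x)=g\Big(\frac{x-m}{h}\Big),\qquad\text{where}\quad g(u)=\begin{cases}u,&|u|\le1,\\ 1/u,&|u|\ge1.\end{cases}$$
Define the margin
$$M(m,h)=\mathbb E\,\phi\Big(g\Big(\frac{x-m}{h}\Big)\Big).$$
Thus $a\to b$ means $M(m,h)\ge0$, and $b\to a$ means $M(m,h)\le0$.

### 2.2 Agendas and Long-Run Distortion

**Definition 2.2.** An *agenda* is a sequence $c_0\to c_1\to\dots\to c_T$. Its distortion is $\mathbf{sc}(c_T)/\min_t\mathbf{sc}(c_t)$. An agenda on the line is *monotone* if it is increasing or decreasing.

Let $D^\infty_\beta$ be the supremum of the distortion over all electorates and agendas on the line. Let $D^{\rm mon}_\beta$ be the supremum over monotone agendas. A suffix of an agenda is an agenda, so for upper bounds it suffices to consider $\mathbf{sc}(c_T)/\mathbf{sc}(c_0)$. The value $D^\infty_\beta$ also covers unsuccessful challengers: if $o$ loses to $c_t$, then $o\to c_t\to\dots\to c_T$ is an agenda.

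Our upper bounds allow ties to be broken arbitrarily. Our lower bounds use only strict expected victories. Hence, after the voters are replicated sufficiently often, these victories all occur with high probability in the actual random elections.

## 3 Distortion of the Last Winner

Throughout this section, $0<\beta\le1$. Our main result is the following.

**Theorem 3.1.** *Let $0<\beta\le 1$. For every electorate on the line and every point $c_0$, there is an interval $J$ containing $c_0$ such that:*

1. *every point of $J$ has a strictly positive expected lead over every point outside $J$;*
2. *every $c\in J$ satisfies $\mathbf{sc}(c)\le \mathbf{sc}(c_0)+22\,\mathbf{opt}$.*

*In particular, no agenda starting at $c_0$ leaves $J$, and $D^\infty_\beta\le23$.*

The *top cycle* of a finite set of candidates consists of those that can be reached from every other candidate by an agenda within the set. It contains the winner of every knockout tournament decided by expected votes. Taking $c_0$ to be the best candidate gives the following.

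**Corollary 3.2.** *For $0<\beta\le1$ and any finite set of candidates on the line, every member of the top cycle has distortion at most $23$.*

The idea behind Theorem 3.1 is that an agenda can move outward in two ways. It can jump across the median, or it can advance on one side. We first construct a nested family of intervals that no jump across the median can leave. We then show that advances on one side cover a set of small total length. Some interval in the family has both endpoints outside this set, and that interval traps the agenda.

For the rest of the section, we put the origin at a median and scale so that
$$\mathbb E|x|=1,\qquad\text{that is,}\qquad \mathbf{opt}=n.$$
We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and $|U|$ denotes Lebesgue measure. We state three lemmas here and prove them in Sections 3.1–3.3.

**Lemma 3.3.** *Let $|m|\le h$. If $m>2$ then $M(m,h)<0$, and if $m<-2$ then $M(m,h)>0$.*

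**Lemma 3.4.** *For each $h\ge6$ there is $\mu(h)\in[-2,2]$ such that, for all $|m|\le h$, the margin $M(m,h)$ has the sign of $\mu(h)-m$. Moreover,*
$$|\mu(h')-\mu(h)|\le\frac{2(h'-h)}{h-4}\qquad\text{for }6\le h<h'.$$

**Lemma 3.5.** *Let $U^+$ be the union of all intervals $[a,b]$ with $0\le a<b$, $b>8$ and $a\to b$. Let $U^-$ be the union of all $[b,a]$ with $b<a\le0$, $b<-8$ and $a\to b$. Then $|U^+|\le8\,\mathbb E x^+$ and $|U^-|\le 8\,\mathbb E x^-$.*

*Proof of Theorem 3.1.* For $h\ge 6$, put $L(h)=\mu(h)-h$ and $R(h)=\mu(h)+h$. By Lemma 3.4, the functions $R$ and $-L$ are Lipschitz, and their derivatives are at least $1-\frac2{h-4}$ almost everywhere. In particular, both are strictly increasing.

Let $h_0=\max(10,|c_0|+2)$. Let $S$ be the set of $h\in[h_0,h_0+10]$ for which $R(h)\in U^+$ or $L(h)\in U^-$. A change of variables and Lemma 3.5 give
$$\int_S\Big(1-\frac2{h-4}\Big)dh\le|U^+|+|U^-|\le8 .$$
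On the other hand,
$$\int_{h_0}^{h_0+10}\Big(1-\frac2{h-4}\Big)dh\ge10-2\ln\frac83>8 .$$
So there is $h_*\in[h_0,h_0+10]\setminus S$. Let $J=[L(h_*),R(h_*)]$. Since $|\mu|\le2$, this interval contains $c_0$ and $[-8,8]$.

For the first claim, suppose that $a\in J$, $b\notin J$ and $a\to b$. By symmetry, assume $b>R(h_*)\ge8$.

- If $a\ge0$, then $R(h_*)\in[a,b]\subseteq U^+$, contrary to the choice of $h_*$.
- If $a<0$, the pair satisfies $|m|\le h$. Lemma 3.3 gives $m\le2$, so $h=b-m>6$. Lemma 3.4 then gives $m\le\mu(h)$. Hence $R(h)\ge b>R(h_*)$, and so $h>h_*$. But now $a=m-h\le L(h)<L(h_*)$, contrary to $a\in J$.

For the second claim, every $c\in J$ has $|c|\le h_0+12$. Therefore
$$\mathbf{sc}(c)/n\le h_0+13=\max(23,|c_0|+15).$$
Since $\mathbf{sc}(c_0)/n\ge\max(1,|c_0|-1)$, the claim follows. ∎

### 3.1 Elections across the Median

We use the following observation twice.

**Observation 3.6.** *Let $0<s\le m$. Suppose that $w(x)\le g\big(\frac{x-m}s\big)$ for $x\le m$, and $w(x)\le x/m$ for $x>m$. If $\mathbb E\,w(x)\ge0$, then $\frac1m+\frac1s\ge1$.*

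*Proof.* It suffices to show that $1+\frac ms w(x)\le\big(\frac1m+\frac1s\big)|x|$ for all $x$, and then average. For $x>m$ this is immediate. For $m-s\le x\le m$, the left side is at most $1-m(m-x)/s^2\le x/m$. For $x<m-s$, it is at most $x/(x-m)$. This is nonpositive if $x\ge0$, and at most $|x|/m$ if $x<0$. ∎

*Proof of Lemma 3.3.* By symmetry, it suffices to show that $0<m\le h$ and $M(m,h)\ge0$ imply $m\le2$. Put
$$y(x)=\frac hm\,g\Big(\frac{x-m}h\Big)=\operatorname{sgn}(x-m)\min\Big\{\frac{|x-m|}m,\ \frac{h^2}{m|x-m|}\Big\}$$
and $w=\phi(y)$. Then $\mathbb E\,w=(h/m)^\beta M(m,h)\ge0$.

For $x\le m$ we have $y(x)\le g(\frac{x-m}m)\le0$, because $h\ge m$. Since $\phi$ is increasing and $\phi(z)\le z$ on $[-1,0]$, it follows that $w(x)\le g(\frac{x-m}m)$. For $x>m$ we have $w(x)\le\max(1,y(x))\le x/m$. Observation 3.6 with $s=m$ gives $m\le2$. ∎

*Proof of Lemma 3.4.* Fix $h_1\ge6$ and consider the strip of pairs $(m,h)$ with $|m|\le2$ and $h\ge h_1$. Call a voter *outer* if $|x-m|>h$, and *inner* otherwise. An outer voter has $|x|>h_1-2$. So the fraction $q$ of outer voters satisfies $q<1/(h_1-2)$ throughout the strip.

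We claim that $h^\beta M(m,h)$ strictly decreases along every segment of the strip with direction $(1,\rho)$, where $|\rho|\le(h_1-4)/2$.

An inner voter contributes $\phi(x-m)$ to the average $h^\beta M$. The derivative of this term along the segment is
$$-\beta|x-m|^{\beta-1}\le-\beta h^{\beta-1}.$$
An outer voter contributes $\phi(h^2/(x-m))$. With $y=h/(x-m)\in(-1,1)$, its derivative is
$$\beta h^{\beta-1}|y|^{\beta-1}(y^2+2\rho y)\le\beta h^{\beta-1}(1+2|\rho|).$$
Each contribution is continuous, and these formulas apply at all but finitely many points of the segment. The derivative of $h^\beta M$ at such points is at most
$$\beta h^{\beta-1}\big(-1+q(2+2|\rho|)\big)<0,$$
which proves the claim.

Now take $\rho=0$. Lemma 3.3 and continuity give $M(-2,h)\ge0\ge M(2,h)$. So $M(\cdot,h)$ has a unique zero $\mu(h)$ in $[-2,2]$, and its signs on $[-h,h]$ are as stated. If the inequality in the lemma failed for some $h<h'$, the claim with $h_1=h$ would apply to the segment between $(\mu(h),h)$ and $(\mu(h'),h')$. This is impossible, since $M$ vanishes at both ends. ∎

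### 3.2 Combining Disjoint Elections

A single voter may support many short steps, so adding their margins with equal weights would give her too much influence. Instead, we take the weights from the residues of a rational function. The same construction is used in Section 4.

Let $\bar g(u)=1$ for $0<u<1$, and $\bar g(u)=g(u)$ otherwise. Consider finitely many intervals $I_j=[m_j-h_j,m_j+h_j]$ with $h_j>0$ and disjoint interiors. Fix $\theta\in(0,1)$ and an affine function $\ell$ that is positive on all the intervals. Define
$$p_j(x)=1-\frac{\theta h_j}{x-m_j},\qquad \Pi=\ell\prod_jp_j,\qquad Q_j=\ell\prod_{i\ne j}p_i,\qquad\lambda_j=\theta\,Q_j(m_j).$$
Each $p_i$ is positive outside the interior of $I_i$. Hence $Q_j>0$ on $I_j$, and $\lambda_j>0$. The partial fraction expansion of $\Pi$ is
$$\Pi(x)=A(x)-\sum_j\frac{\lambda_jh_j}{x-m_j}\tag{1}$$
for an affine function $A$.

We will also need the following identity. If $x\notin I_i$ and $y=h_i/(x-m_i)$, then $|y|<1$ and
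$$(\log p_i)'(x)=\frac{\theta y^2}{h_i(1-\theta y)}=\frac{\theta(1-y^2)}{2(1-\theta y)}\int_{I_i}\frac{dz}{(x-z)^2}.\tag{2}$$

**Lemma 3.7.** *Let $\gamma$ be $g$ or $\bar g$, and let $F(x)=\sum_j\lambda_j\,\gamma\big(\frac{x-m_j}{h_j}\big)$. Outside the interiors of the intervals, $F=A-\Pi$. Furthermore, $F\le A$ on $I_j$, provided that for all nonzero $u\in(-1,\theta)$,*
$$h_j\,(\log Q_j)'(m_j+h_ju)\le\frac1{\theta-u}+\frac{d}{du}\log\big(1-u\gamma(u)\big).\tag{3}$$

*Proof.* The first statement is (1). For the second, let $x=m_j+h_ju$ with $0<|u|<1$. Only the $j$-th term of $F$ differs from the corresponding term in (1). Therefore
$$A(x)-F(x)=\Pi(x)+\lambda_j\Big(\frac1u-\gamma(u)\Big)=\lambda_j\big(1-u\gamma(u)\big)\,\frac{1-\Gamma(u)}{u},$$
where
$$\Gamma(u)=\frac{1-u/\theta}{1-u\gamma(u)}\cdot\frac{Q_j(m_j+h_ju)}{Q_j(m_j)} .$$
The function $1-u\gamma(u)$ is positive and continuous on $(-1,1)$, and $\Gamma(0)=1$. By (3), $\Gamma$ is nonincreasing on $(-1,\theta)$. On $[\theta,1)$ it is nonpositive. So $(1-\Gamma(u))/u\ge0$, as required. The cases $u=\pm1$ follow by continuity, and the case $u=0$ by continuity from the left. ∎

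**Corollary 3.8.** *For any such intervals, there are weights $\lambda_j>0$ with*
$$\sum_j\lambda_jh_j=\frac35\sum_jh_j\qquad\text{and}\qquad\sum_j\lambda_j\,\bar g\Big(\frac{x-m_j}{h_j}\Big)\le1\quad\text{for all }x.$$

*Proof.* Take $\ell=1$, $\theta=3/5$ and $\gamma=\bar g$. Expanding (1) at infinity gives $A=1$ and the stated equality. Outside the interiors of the intervals, $F=1-\Pi<1$. It remains to check (3).

The factor before the integral in (2) is $\frac{3(1-y^2)}{10-6y}$. It is at most $\frac13$, because $(3y-1)^2\ge0$. Summing (2) over $i\neq j$ and enlarging the range of integration to $\mathbb R\setminus I_j$, we see that the left side of (3) is at most
$$\frac13\Big(\frac1{1+u}+\frac1{1-u}\Big).$$
For $0<u<\frac35$, the right side of (3) is $\frac5{3-5u}-\frac1{1-u}\ge\frac2{3(1-u)}$. For $-1<u<0$, it is $\frac5{3-5u}-\frac1{1-u}+\frac1{1+u}\ge\frac1{1+u}$. So (3) holds in both cases. ∎

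### 3.3 Elections on One Side of the Median

*Proof of Lemma 3.5.* By symmetry we treat only $U^+$. Consider one of the intervals $[a,b]=[m-h,m+h]$ in its definition. It satisfies $m\ge h$, $m>4$ and $M(m,h)\ge0$. We first find $H\ge h$ such that
$$\mathbb E\Big[x^+\,\bar g\Big(\frac{x-m}H\Big)\Big]\ge\frac56H.\tag{4}$$

**Removing the exponent.** For $0<\tau\le1$, let $\psi_\tau(y)=\operatorname{sgn}(y)\min(1,|y|/\tau)$. Direct integration shows that, for $|y|\le1$,
$$\phi(y)=\beta\,\psi_1(y)+\beta(1-\beta)\int_0^1\psi_\tau(y)\,\tau^{\beta-1}\,d\tau .$$
Since $M(m,h)\ge0$, there is $\tau\in(0,1]$ for which $w(x)=\psi_\tau\big(g(\frac{x-m}h)\big)$ satisfies $\mathbb E\,w\ge0$. With $H=h/\tau$, we have
$$w(x)=\operatorname{sgn}(x-m)\min\Big\{1,\ \frac{|x-m|}{\tau h},\ \frac H{|x-m|}\Big\}.$$
Let $s=\min(H,m)$. Since $\tau h\le s\le H$, we have $|g(\frac{x-m}s)|\le|w(x)|\le1$. So Observation 3.6 applies and gives $s<4/3$. Hence $H=s<4/3$, and $m=b-h>20/3$.

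Write $u=(x-m)/H$. The formula for $w$ shows that $w(x)\le\bar g(u)$, so $\mathbb E\,\bar g(u)\ge0$.

**Weighting voters by their distance from the median.** We claim that, for all $x$,
$$1+\frac mH\,\bar g(u)\le\frac{x^+}H\,\bar g(u)+\frac{|x|}6.\tag{5}$$
If $x<0$, then $u<-1$ and the left side is $x/(x-m)\le|x|/6$. If $x\ge0$, substituting $x=m+Hu$ turns (5) into $1-u\bar g(u)\le x/6$. There are three cases.

- For $|u|\ge1$, the left side is zero.
- For $0\le u<1$, the left side is at most $1$, and $x\ge m>6$.
- For $-1<u<0$, we have $x>(20-4|u|)/3\ge6(1-u^2)$, because $9u^2-2|u|+1\ge0$.

Averaging (5) over the voters gives (4).

**Bounding the total length.** Take finitely many intervals $[m_j-H_j,m_j+H_j]$ that satisfy (4) and have disjoint interiors. Summing (4) with the weights of Corollary 3.8 gives
$$\mathbb E\,x^+\ge\frac56\sum_j\lambda_jH_j=\frac12\sum_jH_j .$$
So their total length is at most $4\,\mathbb E x^+$.

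Finally, $U^+$ differs by a countable set from the union of the open intervals $(a,b)$. Any compact subset $K$ of this union is covered by finitely many of the enlarged intervals $(m-H,m+H)$. Choose a minimal subcover and number it from left to right. The odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. Hence $|K|\le8\,\mathbb E x^+$. Taking the supremum over $K$ proves the lemma. ∎

## 4 Monotone Agendas

We now consider Kirchgässner's model and an agenda setter who splits one shift of policy into many steps. Here the bounds are much closer.

**Theorem 4.1.** *For $\beta=1$ and monotone agendas on the line, $\sqrt3\le D^{\rm mon}_1\le2$.*

We drop the normalization of Section 3. After an affine change of coordinates, the agenda is $0=c_0<c_1<\dots<c_T=1$. Let $I_j=[c_{j-1},c_j]$ have midpoint $m_j$ and half-length $h_j$, so that $\sum_jh_j=\frac12$.

### 4.1 The Upper Bound

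Apply Section 3.2 with $\gamma=g$, $\theta=\frac67$ and $\ell(x)=x+\frac2{21}$. Expanding (1) at infinity gives
$$A(x)=x+\frac2{21}-\frac37=x-\frac13 .$$
Every step has a nonnegative margin and $\beta=1$, so $\mathbb E\,F(x)\ge0$. To obtain $\mathbf{sc}(1)\le2\,\mathbf{sc}(0)$, it therefore suffices to prove
$$3F(x)\le2|x|-|x-1|\qquad\text{for all }x.\tag{6}$$

**Case I ($0\le x\le1$).** Here (6) says that $F\le A$, so we check (3). Let $x=m_j+h_ju$ with $|u|<1$.

The factor before the integral in (2) is now $\frac{3(1-y^2)}{7-6y}$. It is always at most $\frac23$, since $9y^2-12y+5>0$. For intervals to the right of $x$ we have $y<0$, and the factor is at most $\frac37$. Consequently,
$$(\log Q_j)'(x)\le\frac{21}{21x+2}+\frac23\Big(\frac1{x-c_{j-1}}-\frac1x\Big)+\frac37\Big(\frac1{c_j-x}-\frac1{1-x}\Big).$$
We have $\frac{21}{21x+2}\le\frac2{3x}+\frac3{7(1-x)}$. Indeed, clearing denominators gives $336x^2-157x+28\ge0$, and this quadratic has negative discriminant. So the left side of (3) is at most $\frac2{3(1+u)}+\frac3{7(1-u)}$. It remains to see that
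$$\frac2{3(1+u)}+\frac3{7(1-u)}\le\frac7{6-7u}+\frac1{1+u}-\frac1{1-u}\qquad\text{for }-1<u<\tfrac67 .$$
Clearing denominators gives $112u^2-61u+9\ge0$, and again the discriminant is negative.

**Case II ($x>1$).** Every term of $F$ decreases on $[1,\infty)$. So $3F(x)\le3F(1)\le2\le x+1$, which is (6).

**Case III ($x=-t<0$).** Here $F=A-\Pi$, and (6) becomes
$$\Big(1-\frac2{21t}\Big)\prod_j(1+\theta y_j)\le\frac43,\qquad\text{where } y_j=\frac{h_j}{t+m_j}.$$
We may assume that the first factor is positive. For $0\le y<1$ we have $1+\theta y\le e^{\theta y}\le\big(\frac{1+y}{1-y}\big)^{\theta/2}$. Also $\frac{1+y_j}{1-y_j}=\frac{t+c_j}{t+c_{j-1}}$, so the resulting product telescopes. With $s=1/t$, the left side is at most
$$\Big(1-\frac{2s}{21}\Big)(1+s)^{3/7}.$$
This is largest at $s=49/20$, where it equals $\frac{23}{30}(3.45)^{3/7}$. Since $3.45^3<42<(40/23)^7$, this value is below $\frac43$. The upper bound follows.

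### 4.2 The Lower Bound

We construct an electorate in which every step is exactly tied. Let $c_j=j/T$ and
$$G(z)=\frac1{z+1/2}\prod_{j=1}^T\frac{z-m_j}{z-c_j}.$$
The zeros and poles interlace: $-\frac12<m_1<c_1<\dots<m_T<c_T$. Hence all residues of $G$ are positive. They are rational, and they sum to $1$ because $zG(z)\to1$ at infinity. Place at each pole a fraction of the voters equal to its residue, so that $G(z)=\mathbb E\frac1{z-x}$.

No voter lies in the interior of any $I_j$. Therefore $M(m_j,h_j)=-h_jG(m_j)=0$, and $c_0,\dots,c_T$ is an agenda.

Comparing coefficients of $z^{-2}$ at infinity gives $\mathbb E\,x=-\frac12+\sum_j(c_j-m_j)=0$. No voter is to the right of $1$, so $\mathbf{sc}(1)/n=1$. Let $\pi_0$ be the fraction of voters at $-\frac12$, the only negative location. Since the mean is zero, $\mathbf{sc}(0)/n=2\,\mathbb E x^-=\pi_0$. As $T\to\infty$,
$$\pi_0=\prod_{j=1}^T\Big(1-\frac1{2T\,(c_j+1/2)}\Big)\longrightarrow\exp\Big(-\frac12\int_0^1\frac{dz}{z+1/2}\Big)=\frac1{\sqrt3}.$$
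So $\mathbf{sc}(1)/\mathbf{sc}(0)$ tends to $\sqrt3$.

To make every victory strict, replicate the electorate many times and add one voter at $1$. This changes the ratio by an arbitrarily small amount, and completes the proof of Theorem 4.1. ∎

## 5 Larger Exponents and General Metrics

We now show that neither assumption of Theorem 3.1 can be dropped. When $\beta>1$, voters near the center almost never turn out to choose between two nearly symmetric extremes. The two sides can then alternate in office, each winner slightly more extreme than the last.

**Theorem 5.1.** *For every $\beta>1$, $D^\infty_\beta=\infty$.*

*Proof.* Let $n\ge3$. Place $n-2$ voters at $0$ and one voter at each of $\pm1$. Let $c_t=(-1)^t(\frac1n+t\varepsilon)$ for $0\le t\le T$, where $\varepsilon$ is chosen so that $|c_T|=\frac12$.

Up to reflection, each step goes to the right, with midpoint $m=\varepsilon/2<h$ and half-length $h\ge1/n$. The expected lead of the challenger is
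$$h^\beta\big[(1-m)^{-\beta}-(1+m)^{-\beta}\big]-(n-2)\Big(\frac mh\Big)^\beta\ \ge\ 2\beta\, n^{-\beta}m-n^{1+\beta}m^\beta .$$
Here we used that the power series of $(1-m)^{-\beta}$ has positive coefficients. Since $\beta>1$, the lead is positive once $T$ is large enough. Finally, $\mathbf{sc}(c_0)<3$ and $\mathbf{sc}(c_T)>n/2$, and $n$ is arbitrary. ∎

**Theorem 5.2.** *In the Euclidean plane, the distortion of agendas is unbounded for every $\beta>0$. For $0<\beta\le1$, three fixed voters suffice.*

*Proof.* By Theorem 5.1, we may assume $\beta\le1$. Identify the plane with $\mathbb C$ and place the voters at $1,\omega,\omega^2$, where $\omega=e^{2\pi i/3}$. For $r\ge1$, their distances from $z=re^{i\pi/6}$ are $d_1<d_2<d_3$, respectively. Their distances from $\omega z$ are $d_3,d_1,d_2$.

Put $p=\frac{d_2-d_1}{d_2+d_1}$ and $q=\frac{d_3-d_2}{d_3+d_2}$. Then $\frac{d_3-d_1}{d_3+d_1}=\frac{p+q}{1+pq}$, so the expected lead of $\omega z$ over $z$ is
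$$p^\beta+q^\beta-\Big(\frac{p+q}{1+pq}\Big)^\beta>p^\beta+q^\beta-(p+q)^\beta\ge0 .$$

Fix $K>1$. By continuity and compactness, for all small $\varepsilon>0$ the lead remains positive for every $r\in[1,K]$ when the challenger's radius is increased by $\varepsilon$. Take such an $\varepsilon$ of the form $(K-1)/T$. The electorate is invariant under multiplication by $\omega$, so
$$c_t=(1+t\varepsilon)\,e^{i\pi/6}\,\omega^t,\qquad 0\le t\le T,$$
is an agenda. We have $\mathbf{sc}(c_0)\le6$ and $\mathbf{sc}(c_T)\ge3(K-1)$, and $K$ is arbitrary. ∎

## 6 Future Directions

We have determined for which participation parameters repeated elections on the line have bounded distortion. The exact values remain open.

- For Kirchgässner's model we have shown $\sqrt3\le D_1^\infty\le23$. Is $D^\infty_1<3$? This would mean that abstention improves on the worst case of full participation for arbitrary agendas. We have proved this only for monotone ones.
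- What is the exact value of $D_1^{\rm mon}$, and how does $D^{\rm mon}_\beta$ depend on $\beta$?
- Our voters compare only the two candidates in front of them. It would be interesting to study voters who anticipate later challengers when deciding whether to take part.

## References

[1] B. Abramowitz, E. Anshelevich and W. Zhu. Awareness of voter passion greatly improves the distortion of metric social choice. arXiv:1906.10562, 2019.

[2] E. Anshelevich, O. Bhardwaj and J. Postl. Approximating optimal social choice under metric preferences. *AAAI*, 2015.

[3] D. Black. On the rationale of group decision-making. *Journal of Political Economy* 56, 1948.

[4] G. Boole. On the comparison of transcendents, with certain applications to the theory of definite integrals. *Philosophical Transactions of the Royal Society* 147, 1857.

[5] M. Cotlar. A unified theory of Hilbert transforms and ergodic theorems. *Revista Matemática Cuyana* 1, 1955.

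[6] S. L. Feld, B. Grofman and N. R. Miller. Limits on agenda control in spatial voting games. *Mathematical and Computer Modelling* 12, 1989.

[7] K. Fujii, Y. Oh and S. Sakaue. Stay or switch? Metric distortion with online candidate arrivals. arXiv:2611.30683, 2026.

[8] M. Ghodsi, M. Latifian and M. Seddighin. On the distortion value of the elections with abstention. *AAAI*, 2019. arXiv:1812.09851.

[9] M. Goyal and S. Sarmasarkar. Metric distortion under probabilistic voting. arXiv:2405.14223, 2024.

[10] M. J. Hinich, J. O. Ledyard and P. C. Ordeshook. Nonvoting and the existence of equilibrium under majority rule. *Journal of Economic Theory* 4, 1972.

[11] D. Kempe. An analysis framework for metric voting based on LP duality. *AAAI*, 2020.

[12] S. V. Kerov. Transition probabilities for continual Young diagrams and the Markov moment problem. *Functional Analysis and Its Applications* 27, 1993.

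[13] G. Kirchgässner. Abstention because of indifference and alienation, and its consequences for party competition: a simple psychological model. Discussion paper, University of St. Gallen, 2003.

[14] L. H. Loomis. A note on the Hilbert transform. *Bulletin of the American Mathematical Society* 52, 1946.

[15] R. D. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory* 12, 1976.

[16] A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. *Cooperative Information Agents*, 2006.

[17] A. Ray and S. B. Pai. Single-peakedness does not prevent leapfrogging under abstention. arXiv:2605.25131, 2026.

[18] G. Wolf and R. Meir. Costly voting in the Hotelling–Downs model. arXiv:2609.29869, 2026.
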